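# Matrix Completion under Multiple Filters: The Sampling Exponents below 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion under multiple linear transformations (MCMT) minimizes a sum of nuclear norms of transformed copies of a matrix. Its error bound presupposes a dual certificate and does not say how many entries must be observed. We study this question for any fixed bank of circular convolution filters. We assume that the entries of an $n\times n$ matrix are observed independently at a common rate, and that the filtered matrices are incoherent and of rank at most $r$. The common zeros of the filter symbols define an index $k\in\{0,1,\dots,\infty\}$. For finite $k$, we prove that the worst-case sampling rate for exact recovery is $(r/n)^{(k+1)/(2k+1)}$, up to logarithmic and incoherence factors. For $k=\infty$, it is at least of order $(r/n)^{1/2}/\log n$. Thus, at bounded rank and incoherence, the only sample sizes with exponent below $3/2$ are $n,\ n^{4/3},\ n^{7/5},\ n^{10/7},\dots$, up to logarithms, and all of them occur. In particular, every bank of zero-sum filters needs order $n^{4/3}$ entries. The lower bounds give a constant relative error for all choices of the weights.

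## 1. Introduction

Low-rank matrix completion recovers an incoherent $n\times n$ matrix of rank $r$ from $nr\,\mathrm{polylog}(n)$ random entries by nuclear norm minimization (NNM) [2, 3, 4]. In image restoration, the nuclear norm is often applied to filtered versions of the image. Li et al. [1] introduced MCMT to describe such methods. They bounded its reconstruction error under the assumption that a dual certificate exists, and used a two-dimensional difference filter for inpainting.

That analysis leaves two questions. The first is whether the certificate assumption can be replaced by a sampling rate comparable to that of NNM. The second is how much is gained by using several transformations. It is observed in [1] that additional transformations shrink the common null space, but the effect on the sample size is not quantified.

We address both questions for fixed banks of circular filters, under uniformly random sampling and the standard incoherence conditions on the filtered matrices. The answer depends on the multiplicity of the common zeros of the symbols and on their direction relative to the frequency axes. Our contributions are as follows.

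- For every bank of finite index $k$, we prove exact recovery at the rate $C(\mu r/n)^{(k+1)/(2k+1)}\log^2 n$, where $\mu$ is the incoherence.
- We prove a worst-case lower bound with the same exponent, and a lower bound of order $(r/n)^{1/2}/\log n$ for every other bank. This identifies all banks whose sample size, at bounded rank and incoherence, has exponent below $3/2$.

For banks of infinite index we obtain a matching upper bound only under an additional condition on the direction of the zeros.

### 1.1. Related works

We first review recovery guarantees. For NNM, the golfing scheme of Gross [3] gives nearly linear sample sizes [4, 5], and recent work sharpens the logarithmic factors [6, 7]. Guarantees are also available for Hankel-type liftings [8]. The closest models to ours are correlated total variation, which sums the nuclear norms of gradient maps [9, 10], and the modified nuclear norm [11]. These papers state exact recovery guarantees under incoherence of the transformed data. Our lower bound limits every such guarantee for completing a matrix from its gradient maps: rank and incoherence alone cannot give a nearly linear sample size.

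We next review lower bounds. Oymak et al. [12] and Mu et al. [13] bound the sample size of a sum of norms through the Lipschitz constants of its terms. Such constants do not detect zeros of a symbol. Cai and Xu [14] showed that one-dimensional total variation needs polynomially many Gaussian measurements even for a bounded number of jumps. Their result is a precedent, for sparse vectors, of the loss caused by a difference operator.

Our upper bound combines golfing with a regularized inverse of the bank. Our lower bound counts eigenvalues of band-limiting operators by a second moment, an idea from Landau's work on sampling and interpolation [15]. We iterate this count over scales and use the fact that a spectrum confined to few rows gives a low-rank matrix.

## 2. Preliminaries

### 2.1. Notation

Entries are indexed by $z=(x,y)\in\mathbb Z_n^2$. We write $\mathbf e_a$ for a coordinate vector and $\mathbf E_z$ for a matrix unit. The spectral, Frobenius, nuclear and maximum-entry norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The adjoint of $\mathcal Q$ is $\mathcal Q^\star$.

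Frequencies are points $\omega=(\xi,\eta)$ of the torus $(\mathbb R/\mathbb Z)^2$. The frequency grid is $\mathbb G=(n^{-1}\mathbb Z/\mathbb Z)^2$, and a row of $\mathbb G$ is obtained by fixing $\xi$. We put $\widehat{\mathbf X}(\omega)=\sum_z\mathbf X(z)e^{-2\pi\mathrm i\omega\cdot z}$. By Parseval's identity, $\|\mathbf X\|_F^2$ is the mean of $|\widehat{\mathbf X}|^2$ over $\mathbb G$.

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the bank, as do the constants implicit in $\asymp$. We always take $n$ sufficiently large.

### 2.2. MCMT with a filter bank

A *bank* consists of nonzero, finitely supported filters $h_1,\dots,h_K:\mathbb Z^2\to\mathbb R$ that do not depend on $n$. Let $\mathcal Q_i$ be circular convolution by $h_i$. Its *symbol* $\hat h_i$ is a trigonometric polynomial on the whole torus. The model is

$$
\min_{\mathbf X\in\mathbb R^{n\times n}}\ \sum_{i=1}^K\lambda_i\|\mathcal Q_i\mathbf X\|_*
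\qquad\text{s.t.}\quad\|\mathcal P_\Omega(\mathbf X-\mathbf Y)\|_F\le\delta. \tag{1}
$$

Here $\mathcal P_\Omega$ keeps the entries in $\Omega$, and each position belongs to $\Omega$ independently with probability $p$. We write $N(\mathbf X)=\sum_i\|\mathcal Q_i\mathbf X\|_*$. Fixed positive weights can be absorbed into the filters.

Let $\mathbf M_0$ be the true matrix, and let $\mathcal Q_i\mathbf M_0=\mathbf U_i\mathbf D_i\mathbf V_i^\top$ be compact singular value decompositions. Define $\mathbb T_i=\{\mathbf U_i\mathbf A^\top+\mathbf B\mathbf V_i^\top\}$, where $\mathbf A,\mathbf B$ are arbitrary.

**Assumption 1** (Incoherence). *Let $r,\mu\ge1$ and $\rho=\mu r/n$. For every $i$, the rank of $\mathcal Q_i\mathbf M_0$ is at most $r$, and*

$$
\max_a\|\mathbf U_i^\top\mathbf e_a\|_2^2\le\rho,\qquad
\max_b\|\mathbf V_i^\top\mathbf e_b\|_2^2\le\rho,\qquad
\|\mathbf U_i\mathbf V_i^\top\|_\infty^2\le\rho/n.
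$$

These are the conditions of [2], imposed on each filtered matrix.

### 2.3. The index of a bank

Put $W=\sum_i|\hat h_i|^2$. Its zeros on the torus are the common zeros of the symbols.

**Definition 1** (Index). *A zero $\omega_0$ of $W$ is* oblique *if $\partial_\xi^2W(\omega_0)>0$ and $\partial_\eta^2W(\omega_0)>0$. Its* multiplicity *is the infimum of the $\kappa>0$ for which $W(\omega)\ge c|\omega-\omega_0|^{2\kappa}$ near $\omega_0$ for some $c>0$, with $\inf\emptyset=\infty$.*

*The bank is oblique if all zeros of $W$ are oblique. Its* index *$k$ is $0$ if $W$ has no zero, $\infty$ if the bank is not oblique, and the largest multiplicity otherwise. We set*

$$
\theta=\frac{k+1}{2k+1},\qquad\text{with }\theta=\frac12\text{ for }k=\infty.
$$

At a zero, $\partial_\xi^2W=2\sum_i|\partial_\xi\hat h_i|^2$, and similarly for $\eta$. So a zero is oblique when, along each axis direction, some symbol vanishes only to first order. The next lemma shows that the index is an integer or $\infty$.

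**Lemma 1.** *Use coordinates centered at an oblique zero. On a small rectangle around it,*

$$
W(\xi,\eta)\asymp(\eta-\phi(\xi))^2+f(\xi), \tag{2}
$$

*where $\phi$ is analytic and $\phi(0)=0$. Either $f\asymp\xi^{2\kappa}$ and the multiplicity is the positive integer $\kappa$, or $f\equiv0$ and the multiplicity is $\infty$. The same holds with $\xi$ and $\eta$ exchanged.*

*Proof.* The implicit function theorem gives an analytic $\phi$ with $\partial_\eta W(\xi,\phi(\xi))=0$. Taylor's formula in $\eta$ gives (2) with $f(\xi)=W(\xi,\phi(\xi))$. This function is analytic, nonnegative and zero at $0$. Hence $f\equiv0$ or $f\asymp\xi^{2\kappa}$ for an integer $\kappa\ge1$.

In the first case the zero is not isolated. In the second, $|\eta|\le|\eta-\phi(\xi)|+C|\xi|$ gives $W\ge c|\omega|^{2\kappa}$, and $W\asymp|\omega|^{2\kappa}$ on the graph of $\phi$. ∎

If all multiplicities are finite, the zeros are isolated and therefore finite in number. Thus the largest multiplicity exists.

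### 2.4. Examples

Write $d(t)=1-e^{-2\pi\mathrm it}$ for the symbol of a first difference.

**Example 1** (Gradient maps). The bank $\{d(\xi),d(\eta)\}$ gives correlated total variation. Its only zero is the origin, where $W\asymp\xi^2+\eta^2$. Its index is $1$.

**Example 2** (Every finite index). For $k\ge1$, the bank $\{d(\xi-\eta),d(\eta)^k\}$ vanishes only at the origin, where $W\asymp(\xi-\eta)^2+\eta^{2k}$. Its index is $k$. The single real filter with symbol $\cos^k(2\pi\eta)+\mathrm i\sin(2\pi(\xi-\eta))$ has the same local form at each of its zeros, so it also has index $k$. Any bank containing the identity has index $0$.

**Example 3** (Infinite index). The diagonal difference $d(\xi-\eta)$ is oblique and vanishes on a line. The difference $d(\xi)$ is not oblique. Neither is the filter $d(\xi)d(\eta)$ used in the experiments of [1].

## 3. Identifiability

### 3.1. Sufficient and necessary sampling rates

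Our first theorem replaces the certificate assumption by a sampling rate.

**Theorem 1** (Recovery). *Let the bank be oblique, let all $\lambda_i=1$, and let $\mathbf M_0$ satisfy Assumption 1. Suppose that*

$$
p\ge C(\mu r/n)^\theta\log^2n. \tag{3}
$$

*With probability at least $1-n^{-5}$, the following holds. Whenever $\|\mathcal P_\Omega(\mathbf Y-\mathbf M_0)\|_F\le\delta$, every solution $\widetilde{\mathbf M}$ of (1) obeys*

$$
\|\widetilde{\mathbf M}-\mathbf M_0\|_\infty\le16n^2\delta.
$$

*In particular, $\mathbf M_0$ is the unique solution when $\delta=0$.*

The proof is in Section 4. We have not optimized the factor multiplying $\delta$. The exponent in (3), however, cannot be improved for any bank.

**Theorem 2** (Lower bound). *For an arbitrary bank, put*

$$
p_*=(r/n)^\theta\quad\text{if }k<\infty,\qquad
p_*=\frac{(r/n)^{1/2}}{\log n}\quad\text{if }k=\infty.
$$

*For each $\gamma\in(0,1)$ there are $\varepsilon>0$ and $n_0$, depending on $\gamma$ and the bank, with the following property. Let $n\ge n_0$, $2\le r\le cn$ and $p\le\varepsilon p_*$. Then there is a nonzero $\mathbf M_0$ satisfying Assumption 1 with $\mu=\min\{r,C\log n\}$ such that, with probability at least $1-\gamma$, every solution of (1) with $\mathbf Y=\mathbf M_0$ obeys*

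$$
\|\widetilde{\mathbf M}-\mathbf M_0\|_F\ge c\|\mathbf M_0\|_F. \tag{4}
$$

*This holds simultaneously for all $\delta\ge0$ and all nonzero weight vectors $\lambda\ge0$.*

The proof is in Section 5. The weights may therefore be tuned with full knowledge of $\mathbf M_0$ and $\Omega$. Moreover, a dual certificate would make $\mathbf M_0$ a solution at $\delta=0$, so no certificate exists on the event (4).

**Corollary 1** (Exponents below $3/2$). *Fix $r\ge2$ and $\mu\ge2$. Consider (1) with $\mathbf Y=\mathbf M_0$, $\delta=0$ and unit weights. Let $m(n)$ be the infimum of $pn^2$ over the rates at which each $\mathbf M_0$ satisfying Assumption 1 is the unique solution with probability at least $1/2$. With constants that may also depend on $r$ and $\mu$:*

*i) If $k<\infty$, then $c\,n^{\frac{3k+1}{2k+1}}\le m(n)\le C\,n^{\frac{3k+1}{2k+1}}\log^2n$.*

*ii) If $k=\infty$, then $m(n)\ge c\,n^{3/2}/\log n$. If the bank is also oblique, then $m(n)\le Cn^{3/2}\log^2n$.*

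*Proof.* A bank of finite index is oblique, so Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 2 with rank $2$ and $\gamma=1/4$. The resulting matrix has incoherence at most $2$, so it satisfies Assumption 1 for the given $r$ and $\mu$. ∎

By Example 2, every exponent in (i) occurs, even for a single filter.

### 3.2. The effect of multiple $\mathcal Q$'s

Table 1. Sample sizes at fixed rank and incoherence, up to logarithmic factors.

| Symbols | Index | $m(n)$ |
|---|---|---|
| any bank containing $1$ | $0$ | $n$ |
| $d(\xi),\ d(\eta)$ | $1$ | $n^{4/3}$ |
| $d(\xi-\eta),\ d(\eta)^2$ | $2$ | $n^{7/5}$ |
| $d(\xi-\eta),\ d(\eta)^3$ | $3$ | $n^{10/7}$ |
| $d(\xi-\eta)$ | $\infty$ | $n^{3/2}$ |
| $d(\xi),\ d(\eta)^2$ | $\infty$ | at least $n^{3/2}$ |
| $d(\xi)d(\eta)$, the filter of [1] | $\infty$ | at least $n^{3/2}$ |

First, a sum can be polynomially better than each of its terms. Either gradient map alone needs about $n^{3/2}$ entries or more, whereas the pair needs about $n^{4/3}$.

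Second, this gain has a limit. If the taps of every filter sum to zero, then $W(0)=0$ and $k\ge1$. No fixed collection of difference or wavelet detail filters has a better exponent than the gradient pair.

Third, the null space and condition number, which appear in the analysis of [1], do not determine the sample size. Compare $\{d(\xi-\eta),d(\eta)^2\}$ with $\{d(\xi),d(\eta)^2\}$. The map $(\xi,\eta)\mapsto(\xi-\eta,\eta)$ permutes $\mathbb G$, so the two stacked operators $\mathbf X\mapsto(\mathcal Q_1\mathbf X,\mathcal Q_2\mathbf X)$ have identical singular values. Both null spaces consist of the constant matrices. Yet the exponents are $7/5$ and at least $3/2$.

## 4. Proof of the recovery guarantee

Since $p\le1$, condition (3) lets us assume $1/n\le\rho\le1$. Throughout this section,

$$
\sigma=\rho^\theta,\qquad s=\rho/\sigma\in[n^{-1/2},1].
$$

For $k\ge1$ we have $s^{1+1/k}=\sigma$, with $1/\infty=0$. For $k=0$ we have $s=1$.

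### 4.1. A regularized inverse

**Lemma 2.** *For an oblique bank there are convolution operators $\mathcal G_0,\dots,\mathcal G_K$, with real kernels $g_0,\dots,g_K$, such that*

$$
\mathcal I=\mathcal G_0+\sum_{i=1}^K\mathcal Q_i^\star\mathcal G_i \tag{5}
$$

*and the following bounds hold.*

*i) $\|g_0\|_\infty\le C\sigma$ and $\|g_0\|_F^2\le C\sigma$.*

*ii) For $i\ge1$, $|\hat g_i|\le C/s$, and the mean of $|\hat g_i|^2$ on each row and each column of $\mathbb G$ is at most $C/s$.*

*iii) For $i\ge1$, each row and each column of $g_i$ has $\ell_1$ norm at most $C/s$.*

*Proof.* Suppose first that $k\ge1$. Define

$$
u=(W+s^2)^{1/2},\qquad\hat g_0=s^4u^{-4},\qquad\hat g_i=\hat h_i\,(u^{-2}+s^2u^{-4}).
$$

These symbols are conjugate-symmetric, so the kernels are real. The identity $s^4+W(u^2+s^2)=u^4$ gives (5). Since $|\hat h_i|\le u$, $s\le u$ and $|\nabla u|\le C$, we have

$$
|\hat g_i|\le C/u,\qquad|\nabla\hat g_i|\le C/(su). \tag{6}
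$$

Cover the compact zero set by finitely many open rectangles on which both versions of (2) hold. Outside them, $W\ge c$. For a nonnegative unimodal function, $n^{-1}$ times its sum over a grid of spacing $1/n$ is at most its integral plus $n^{-1}$ times its maximum. Hence, for $b\ge1/n$ and any real $\phi$,

$$
\frac1n\sum_\eta\frac1{(\eta-\phi)^2+b^2}\le\frac Cb,\qquad
\frac1n\sum_\eta\frac1{((\eta-\phi)^2+b^2)^2}\le\frac C{b^3}. \tag{7}
$$

The first inequality, with $b=s$, bounds every row mean of $u^{-2}$ by $C/s$. The exchanged version of (2) does the same for columns. Together with (6), this proves (ii).

For (i), use the second inequality in (7) with $b=s+|\xi|^k$, or with $b=s$ if $k=\infty$. For finite $k$, each rectangle contributes at most

$$
\frac{Cs}{n}\sum_\xi\bigl(1+|\xi|^k/s\bigr)^{-3}\le Cs\,(s^{1/k}+1/n)\le C\sigma
$$

to the mean of $\hat g_0$. For $k=\infty$ it contributes at most $Cs=C\sigma$. The rest of the torus contributes at most $Cs^4\le C\sigma$. Since $0\le\hat g_0\le1$, this mean bounds both $\|g_0\|_\infty$ and $\|g_0\|_F^2$.

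For (iii), we use the Carlson–Beurling argument. Because $u\ge1/n$ and $|\nabla u|\le C$, the function $u$ changes by at most a constant factor along one grid step. So (6) gives

$$
|\hat g_i(\xi+1/n,\eta)-\hat g_i(\xi,\eta)|\le\frac{C}{ns\,u(\xi,\eta)}.
$$

The difference on the left is the transform of $(e^{-2\pi\mathrm ix/n}-1)g_i(x,y)$. For $|x|\le n/2$, the first factor has modulus at least $4|x|/n$. Parseval's identity and the bound on the mean of $u^{-2}$ therefore yield

$$
\sum_{x,y}(1+s^2x^2)\,g_i(x,y)^2\le C/s.
$$

Also $\sum_x(1+s^2x^2)^{-1}\le C/s$. By Cauchy–Schwarz, $\sum_x|g_i(x,y)|\le C/s$ for every $y$. Rows are treated in the same way.

If $k=0$, take $u=\sqrt W\ge c$, $g_0=0$ and $\hat g_i=\hat h_i/W$. Then (5) and (6) hold with $s=1$, so (ii) is immediate and the proof of (iii) is unchanged. ∎

### 4.2. One round of sampling

Define

$$
\mathcal B=\mathcal G_0+\sum_i\mathcal Q_i^\star\mathcal P_{\mathbb T_i}\mathcal G_i.
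$$

This operator collects the two parts of a sampling error that must be corrected in the next round: the frequencies near the zeros, and the components in the spaces $\mathbb T_i$.

We use the matrix Bernstein inequality [16]. Let $\mathbf S_j$ be independent centered $d_1\times d_2$ matrices with $\|\mathbf S_j\|_2\le L$. If $\sum_j\mathbb E\,\mathbf S_j\mathbf S_j^\top$ and $\sum_j\mathbb E\,\mathbf S_j^\top\mathbf S_j$ both have spectral norm at most $v$, then

$$
\Pr\Bigl(\Bigl\|\sum_j\mathbf S_j\Bigr\|_2\ge t\Bigr)\le(d_1+d_2)\exp\Bigl(-\frac{t^2}{2v+2Lt/3}\Bigr). \tag{8}
$$

**Lemma 3.** *Fix $\nu\in(0,1)$. Let $\Omega'$ contain each position independently with probability $q\ge C_\nu\sigma\log n$, where $C_\nu$ is sufficiently large. Put $\mathcal E=\mathcal I-q^{-1}\mathcal P_{\Omega'}$. For each fixed $\mathbf Z$, with probability at least $1-n^{-10}$,*

$$
\|\mathcal B\mathcal E\mathbf Z\|_\infty\le\tfrac12\|\mathbf Z\|_\infty,\qquad
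\max_{i\ge1}\|\mathcal G_i\mathcal E\mathbf Z\|_2\le\nu\sqrt{n/\rho}\,\|\mathbf Z\|_\infty.
$$

*Proof.* Normalize $\|\mathbf Z\|_\infty=1$. The entries of $\mathcal E\mathbf Z$ are independent and centered. Their moduli and variances are at most $1/q$.

For any vector $\mathbf v$, the transform of $\mathbf v\mathbf e_b^\top$ has modulus independent of $\eta$. This fact, its transpose and Lemma 2(ii) give

$$
\|\mathcal G_i^\star(\mathbf v\mathbf e_b^\top)\|_F^2\le\frac Cs\|\mathbf v\|_2^2,\qquad
\|\mathcal G_i^\star(\mathbf e_a\mathbf v^\top)\|_F^2\le\frac Cs\|\mathbf v\|_2^2. \tag{9}
$$

For $z=(a,b)$, put $\mathbf v=\mathbf U_i\mathbf U_i^\top\mathbf e_a$ and $\mathbf w=\mathbf V_i\mathbf V_i^\top\mathbf e_b$. Then

$$
\mathcal P_{\mathbb T_i}\mathbf E_z=\mathbf v\mathbf e_b^\top+\mathbf e_a\mathbf w^\top-\mathbf v\mathbf w^\top.
$$

By Assumption 1, both vectors have squared Euclidean norm at most $\rho$ and entries of modulus at most $\rho$.

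Apply $\mathcal G_i^\star$ to the three terms. For the first two, (9) bounds the squared Frobenius norm by $C\rho/s=C\sigma$, and Lemma 2(iii) bounds the entries by $C\sigma$. The image of the third has Frobenius norm at most $(C/s)\rho=C\sigma$. Since $\sigma\le1$, it satisfies the same two bounds.

The matrix $\mathcal Q_i\mathbf E_z$ is a combination of matrix units whose coefficients have bounded $\ell_1$ norm. Adding the contribution of $\mathcal G_0$, we obtain

$$
\|\mathcal B^\star\mathbf E_z\|_F^2\le C\sigma,\qquad\|\mathcal B^\star\mathbf E_z\|_\infty\le C\sigma.
$$

Thus (8) applies to the scalar $\langle\mathcal E\mathbf Z,\mathcal B^\star\mathbf E_z\rangle$ with $v,L\le C\sigma/q$. Its modulus exceeds $1/2$ with probability at most $2e^{-cq/\sigma}$.

For the spectral bound, write $\mathcal G_i\mathcal E\mathbf Z=\sum_z(\mathcal E\mathbf Z)(z)\,\mathbf G_z$ with $\mathbf G_z=\mathcal G_i\mathbf E_z$. We have $\|\mathbf G_z\|_2\le\|g_i\|_F\le C/\sqrt s$. For a unit vector $\mathbf v$, (9) gives

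$$
\sum_z\|\mathbf G_z^\top\mathbf v\|_2^2=\sum_b\|\mathcal G_i^\star(\mathbf v\mathbf e_b^\top)\|_F^2\le Cn/s,
$$

and the same bound holds for $\sum_z\|\mathbf G_z\mathbf v\|_2^2$. So we can take $v=Cn/(sq)$ and $L=C/(q\sqrt s)$ in (8).

Let $t=\nu\sqrt{n/\rho}$. Then $t^2/v\ge c\nu^2q/\sigma$. Since $n\rho\ge1\ge s$, also $t/L\ge c\nu q/\sigma$. The failure probability is at most $2ne^{-c\nu^2q/\sigma}$. A union bound over $z$ and $i$ completes the proof. ∎

### 4.3. Proof of Theorem 1

Let $C_1=1+\sum_i\|h_i\|_{\ell_1}$, $\nu=1/(8C_1)$ and $J=\lceil10\log_2n\rceil$. Represent $\Omega$ as a union of independent sets $\Omega_1,\dots,\Omega_J$ of rate $q$, where $(1-q)^J=1-p$. Since $q\ge p/J$, condition (3) ensures that Lemma 3 applies and that $q\ge1/n$.

For a fixed $\mathbf Z_0$, put $\mathcal E_j=\mathcal I-q^{-1}\mathcal P_{\Omega_j}$ and $\mathbf Z_j=\mathcal B\mathcal E_j\mathbf Z_{j-1}$. By (5),

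$$
\mathbf Z_{j-1}=q^{-1}\mathcal P_{\Omega_j}\mathbf Z_{j-1}+\sum_i\mathcal Q_i^\star\mathcal P_{\mathbb T_i^\perp}\mathcal G_i\mathcal E_j\mathbf Z_{j-1}+\mathbf Z_j.
$$

Summing over $j$ gives

$$
\mathbf Z_0=\mathbf\Lambda+\sum_i\mathcal Q_i^\star\mathbf R_i+\mathbf Z_J,
$$

where $\mathbf\Lambda$ is supported on $\Omega$ and $\mathbf R_i\in\mathbb T_i^\perp$. The matrix $\mathbf Z_{j-1}$ is independent of $\Omega_j$, and $\mathcal P_{\mathbb T_i^\perp}$ does not increase the spectral norm. Hence, with probability at least $1-Jn^{-10}$,

$$
\|\mathbf\Lambda\|_F\le\frac{2n}q\|\mathbf Z_0\|_\infty,\qquad
\|\mathbf R_i\|_2\le2\nu\sqrt{n/\rho}\,\|\mathbf Z_0\|_\infty,\qquad
\|\mathbf Z_J\|_\infty\le n^{-10}\|\mathbf Z_0\|_\infty.
$$

With probability at least $1-n^{-5}$, these bounds hold for all $n^2$ choices $\mathbf Z_0=\mathbf E_z$ and for

$$
\mathbf Z_0=\mathbf Z_*:=\sum_i\mathcal Q_i^\star(\mathbf U_i\mathbf V_i^\top).
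$$

Work on this event. Let $\mathbf H=\widetilde{\mathbf M}-\mathbf M_0$, so that $\|\mathcal P_\Omega\mathbf H\|_F\le2\delta$, and define

$$
t=\sum_i\|\mathcal P_{\mathbb T_i^\perp}\mathcal Q_i\mathbf H\|_*,\qquad
\Delta=\frac{4n\delta}q+2\nu\sqrt{n/\rho}\;t.
$$

Each of our choices of $\mathbf Z_0$ satisfies

$$
|\langle\mathbf Z_0,\mathbf H\rangle|\le\|\mathbf Z_0\|_\infty\bigl(\Delta+n^{-8}\|\mathbf H\|_\infty\bigr). \tag{10}
$$

The matrix units give $\|\mathbf H\|_\infty\le2\Delta$. By Assumption 1, $\|\mathbf Z_*\|_\infty\le C_1\sqrt{\rho/n}$, so (10) also gives $|\langle\mathbf Z_*,\mathbf H\rangle|\le2C_1\sqrt{\rho/n}\,\Delta$.

Since $\mathbf M_0$ is feasible, the subgradient inequality for the nuclear norm yields

$$
0\ge N(\mathbf M_0+\mathbf H)-N(\mathbf M_0)\ge\langle\mathbf Z_*,\mathbf H\rangle+t.
$$

Thus $t\le2C_1\sqrt{\rho/n}\,\Delta$, and so $\Delta\le4n\delta/q+\Delta/2$. We conclude that $\|\mathbf H\|_\infty\le16n\delta/q\le16n^2\delta$. ∎

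## 5. Proof of the lower bound

We construct a matrix that agrees with all observations and has a much smaller objective than the truth. Throughout this section, $\beta=1/\theta-1$. Thus $\beta=k/(k+1)$ for finite $k$, and $\beta=1$ for $k=\infty$.

### 5.1. Weak sets of frequencies

**Definition 2** (Weak set). *A nonempty set $F\subseteq\mathbb G$ is* $\tau$-weak *if there is $\ell>0$ such that $W\le\tau\ell$ on $F$ and every row meeting $F$ contains at least $n\ell$ points of $F$. Columns may be used in place of rows.*

Let $\mathbf X$ be a complex matrix whose transform is supported on such a set. The transform of $\mathcal Q_i\mathbf X$ has at most $|F|/(n\ell)$ nonzero rows, or at most that many nonzero columns. The Fourier transform preserves rank, so $\operatorname{rank}\mathcal Q_i\mathbf X\le|F|/(n\ell)$. Also $\sum_i\|\mathcal Q_i\mathbf X\|_F^2\le\tau\ell\|\mathbf X\|_F^2$. By Cauchy–Schwarz,

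$$
N(\mathbf X)\le\sqrt{K\tau|F|/n}\;\|\mathbf X\|_F. \tag{11}
$$

**Lemma 4.** *For every bank and every $a\in[1/n,1]$, there is a $Ca^\beta$-weak set with at least $an^2$ points. If $k=0$, this holds for all $a\in(0,1]$.*

*Proof.* The whole grid is $C$-weak, with $\ell=1$. This settles $k=0$, as well as $a\ge a_0$ for any constant $a_0>0$. So assume that $a$ is small, and use coordinates centered at a zero. A closed interval of radius $t\ge1/n$ contains at least $nt$ grid points. All radii below are at least $a\ge1/n$.

If $1\le k<\infty$, choose a zero of multiplicity $k$. Put $\ell=a^{k/(k+1)}$ and take the grid points with

$$
|\xi|\le\ell^{1/k},\qquad|\eta-\phi(\xi)|\le\ell.
$$

There are at least $n^2\ell^{1+1/k}=an^2$ of them, and (2) gives $W\le C\ell^2$ there. The set is $C\ell$-weak.

If there is an oblique zero of infinite multiplicity, fix a small constant $b$ and put $\ell=a/b$. Take the grid points with $|\xi|\le b$ and $|\eta-\phi(\xi)|\le\ell$. There are at least $an^2$ of them, and $W\le C\ell^2$ there. The set is $Ca$-weak.

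In the remaining case, some zero is not oblique. By symmetry, suppose that $\partial_\eta^2W=0$ there. Then every $\partial_\eta\hat h_i$ vanishes at this zero, so $W\le C(\xi^2+\eta^4)$ nearby. Put $\ell=a^{1/3}$ and take the grid points with $|\xi|\le\ell^2$ and $|\eta|\le\ell$. There are at least $an^2$ of them, and $W\le C\ell^4=Ca\ell$ there. ∎

### 5.2. Interpolation across scales

Nearby observations can make interpolation from a single weak set badly conditioned. The next lemma confines this difficulty to a subspace of small expected dimension.

**Lemma 5.** *Let $F$ be $\tau$-weak with $|F|\ge an^2$. There is an orthogonal projection $\Pi$ on $\mathbb C^\Omega$, depending only on $F$ and $\Omega$, such that*

$$
\mathbb E\operatorname{rank}\Pi\le4p^2n^2/a.
$$

*For every $\mathbf y\in\mathbb C^\Omega$ there is a complex matrix $\mathbf X$ with*

$$
\mathbf X|_\Omega=\mathbf y-\Pi\mathbf y,\qquad N(\mathbf X)\le\sqrt{2K\tau n}\,\|\mathbf y\|_2.
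$$

*If $F=\mathbb G$, then $\Pi=0$.*

*Proof.* Put $\psi(z)=|F|^{-1}\sum_{\omega\in F}e^{2\pi\mathrm i\omega\cdot z}$. Then $\psi(0)=1$ and $\sum_z|\psi(z)|^2=n^2/|F|\le1/a$. Convolution by $\psi$ is $n^2/|F|$ times the orthogonal projection onto the frequencies in $F$.

The matrix $\Gamma=(\psi(z-z'))_{z,z'\in\Omega}$ is positive semidefinite and has unit diagonal. Therefore

$$
\mathbb E\|\Gamma-\mathbf I\|_F^2=p^2\sum_{z\ne z'}|\psi(z-z')|^2\le p^2n^2/a.
$$

Let $\Pi$ be the spectral projection of $\Gamma$ for the eigenvalues below $1/2$. Each such eigenvalue contributes at least $1/4$ to $\|\Gamma-\mathbf I\|_F^2$, which proves the rank bound. If $F=\mathbb G$, then $\Gamma=\mathbf I$ and $\Pi=0$.

Choose $\mathbf v\in\ker\Pi$ with $\Gamma\mathbf v=\mathbf y-\Pi\mathbf y$. Extend it by zero outside $\Omega$, and put $\mathbf X=\psi*\mathbf v$. Then $\mathbf X|_\Omega=\Gamma\mathbf v$ and

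$$
\|\mathbf X\|_F^2=\frac{n^2}{|F|}\langle\mathbf v,\Gamma\mathbf v\rangle\le\frac{2n^2}{|F|}\|\mathbf y\|_2^2.
$$

Now apply (11). ∎

**Proposition 1** (Cost of interpolation). *Let $\mathbf M$ be a real random matrix, independent of $\Omega$, with*

$$
\mathbb E\langle\mathbf M,\mathbf A\rangle^2\le C\|\mathbf A\|_F^2\qquad\text{for all real }\mathbf A. \tag{12}
$$

*Let $0<\bar p\le1$ and $p\le\bar p$. If $k\ge1$, assume also that $\bar p\ge1/n$. Then there is a real random matrix $\mathbf X$ with $\mathcal P_\Omega\mathbf X=\mathcal P_\Omega\mathbf M$ and*

$$
\mathbb E\,N(\mathbf X)\le
\begin{cases}
Cn^{3/2}\,\bar p^{\,1/(2\theta)},&k<\infty,\\
Cn^{3/2}\,\bar p\log n,&k=\infty.
\end{cases} \tag{13}
$$

*Proof.* Let $J$ be the least positive integer with $2^J\bar p\ge1$. For $1\le j\le J$, put $a_j=\min\{2^j\bar p,1\}$. Lemmas 4 and 5 give a projection $\Pi_j$ for each $a_j$, and $\Pi_J=0$.

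Set $\mathbf y_0=\mathbf M|_\Omega$ and $\mathbf y_j=\Pi_j\mathbf y_{j-1}$. By Lemma 5, there are matrices $\mathbf X_j$ with

$$
\mathbf X_j|_\Omega=\mathbf y_{j-1}-\mathbf y_j,\qquad
N(\mathbf X_j)\le C\sqrt{n\,a_j^\beta}\;\|\mathbf y_{j-1}\|_2.
$$

Since $\mathbf y_J=0$, the matrix $\mathbf X=\operatorname{Re}\sum_j\mathbf X_j$ agrees with $\mathbf M$ on $\Omega$. Taking the real part does not increase $N$, because the filters are real.

Condition on $\Omega$. For $j\ge1$, the map $\mathbf M\mapsto\mathbf y_j$ is then a fixed linear contraction of rank at most $\operatorname{rank}\Pi_j$. Its squared Frobenius norm is at most that rank. Applying (12) to the real and imaginary parts of its rows, and then averaging over $\Omega$, gives

$$
\mathbb E\|\mathbf y_j\|_2^2\le C\,\mathbb E\operatorname{rank}\Pi_j\le C2^{-j}\bar p\,n^2\qquad(1\le j<J).
$$

Directly from (12), $\mathbb E\|\mathbf y_0\|_2^2\le C\bar p\,n^2$. Hence

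$$
\mathbb E\,N(\mathbf X)\le Cn^{3/2}\,\bar p^{\,(1+\beta)/2}\sum_{j=1}^J2^{-j(1-\beta)/2}.
$$

For finite $k$ the sum is bounded, since $\beta<1$. For $k=\infty$ it equals $J\le C\log n$. ∎

Condition (12) holds, for example, for $r^{-1/2}\mathbf A\mathbf B^\top$ with independent standard Gaussian $n\times r$ factors. To treat all banks with one model, we use random sinusoids, whose rank is not increased by any filter.

### 5.3. Proof of Theorem 2

**The matrix.** The product of the symbols is a nonzero trigonometric polynomial. So there is an open rectangle $I_1\times I_2\subset(0,1/2)^2$ on which every $|\hat h_i|\ge c$.

Put $L=\lfloor r/2\rfloor$. Draw grid points $\xi_1,\dots,\xi_L$ uniformly without replacement from $I_1$. Independently draw $\eta_1,\dots,\eta_L$ in the same way from $I_2$. This is possible because $r\le cn$. With $\omega_j=(\xi_j,\eta_j)$ and independent uniform phases $\varphi_j$, define

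$$
\mathbf M(z)=L^{-1/2}\sum_{j=1}^L\cos(2\pi\omega_j\cdot z+\varphi_j).
$$

Each $\omega_j$ is uniform on a set of at least $cn^2$ grid points. Averaging over the phases and using Parseval's identity gives

$$
\mathbb E\langle\mathbf M,\mathbf A\rangle^2=\tfrac12\,\mathbb E|\widehat{\mathbf A}(\omega_1)|^2\le C\|\mathbf A\|_F^2.
$$

Thus (12) holds.

The $2L$ frequencies $\pm\xi_j$ are distinct, as are the $\pm\eta_j$. Expanding the cosines into exponentials therefore gives a complex singular value decomposition of $\mathcal Q_i\mathbf M$. Its singular vectors are Fourier vectors up to phase, and its singular values are $n|\hat h_i(\omega_j)|/(2\sqrt L)$, each taken twice. Consequently,

$$
\operatorname{rank}\mathcal Q_i\mathbf M=2L\le r,\qquad
\|\mathcal Q_i\mathbf M\|_*\ge c_0n\sqrt r,\qquad
\|\mathbf M\|_F=n/\sqrt2, \tag{14}
$$

where $c_0>0$ depends only on the bank.

**Incoherence.** All diagonal entries of $\mathbf U_i\mathbf U_i^\top$ and $\mathbf V_i\mathbf V_i^\top$ equal $2L/n$. Moreover,

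$$
(\mathbf U_i\mathbf V_i^\top)(z)=\frac2n\sum_{j=1}^L\cos\bigl(2\pi\omega_j\cdot z+\varphi_j+\arg\hat h_i(\omega_j)\bigr).
$$

These entries always have modulus at most $r/n$. By Hoeffding's inequality over the phases and a union bound, they all have modulus at most $C\sqrt{r\log n}/n$ with probability at least $1-1/n$. On that event, Assumption 1 holds with $\mu=\min\{r,C\log n\}$.

**A cheaper interpolant.** Apply Proposition 1 with $\bar p=\varepsilon p_*$ and $\varepsilon\le1$. If $k\ge1$, then $\theta\le2/3$, so $\bar p\ge1/n$ once $n$ is large. In both cases of (13),

$$
\mathbb E\,N(\mathbf X)\le C\sqrt\varepsilon\,n\sqrt r.
$$

By Markov's inequality, we can choose $\varepsilon$ so that

$$
N(\mathbf X)\le\tfrac12c_0n\sqrt r \tag{15}
$$

fails with probability at most $\gamma/2$, jointly over $\mathbf M$ and $\Omega$. Then, with probability at least $1/2$ over $\mathbf M$, its conditional failure probability is at most $\gamma$. Some such realization also satisfies Assumption 1. We fix it as $\mathbf M_0$.

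**The error.** Assume (15). Rescale the weights so that $\max_i\lambda_i=1$, and let $N_\lambda$ be the objective of (1). The interpolant $\mathbf X$ is feasible for every $\delta\ge0$. So every solution satisfies $N_\lambda(\widetilde{\mathbf M})\le N_\lambda(\mathbf X)\le N(\mathbf X)$, whereas $N_\lambda(\mathbf M_0)\ge c_0n\sqrt r$ by (14). The subgradient inequality and $\|\mathbf U_i\mathbf V_i^\top\|_F\le\sqrt r$ now give

$$
\tfrac12c_0n\sqrt r\le N_\lambda(\mathbf M_0)-N_\lambda(\widetilde{\mathbf M})
\le\sum_i\lambda_i\bigl\langle\mathbf U_i\mathbf V_i^\top,\mathcal Q_i(\mathbf M_0-\widetilde{\mathbf M})\bigr\rangle
\le C\sqrt r\,\|\widetilde{\mathbf M}-\mathbf M_0\|_F.
$$

Since $\|\mathbf M_0\|_F=n/\sqrt2$, this proves (4). ∎

The same conclusion holds for the penalized model of [1], which minimizes $\frac12\|\mathcal P_\Omega(\mathbf X-\mathbf Y)\|_F^2+N_\lambda(\mathbf X)$. Our interpolant has zero residual, so every minimizer again satisfies $N_\lambda(\widetilde{\mathbf M})\le N_\lambda(\mathbf X)$.

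## 6. Conclusion

For fixed banks of circular filters and uniformly random sampling, the certificate assumption of MCMT can be replaced by a nearly linear sample size exactly when the symbols have no common zero. At bounded rank and incoherence, a bank of finite index $k$ needs $n^{(3k+1)/(2k+1)}$ entries up to logarithmic factors, and every other bank needs at least order $n^{3/2}/\log n$. These are worst-case asymptotic statements, and they are compatible with good inpainting of natural images at constant observation ratios. We have not determined the sharp logarithmic factors or the exponents of banks that are not oblique.
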